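# Prediction strength of pure noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what prediction strength reports when the data are pure noise and the features far outnumber the observations. Suppose that training and test samples of $n$ spherical Gaussian observations, with $p\gg n$ features, are clustered by exact 2-means. We show that prediction strength tends to the chance value $1/2$ if and only if $p/n^2\to0$, and to the perfect score $1$ if and only if $p/n^2\to\infty$. To locate this threshold we prove that the two optimal clusters differ in size by exactly order $\sqrt n$, which is a statement about the ground state of a spin glass. A simple adjustment of the centroid rule removes the effect. For Lloyd's algorithm we find the limit law for any fixed number of clusters.

## 1 Introduction

Tibshirani, Walther, Botstein & Brown (2001) validate a clustering by checking whether the training centroids keep together the pairs that a test clustering puts together. They accept $k$ clusters when this "prediction strength" exceeds about $.8$. The method was motivated by gene expression data, which have many features and few samples, but its supporting theory holds the dimension fixed.

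The same is true of the theory of clustering stability in Ben-David et al. (2006) and Shamir & Tishby (2010). There, stability is traced to uniqueness of the population optimum. A spherical Gaussian has a continuum of optimal splits, so it would seem to be the safest of null cases. In practice the null behavior of prediction strength has been assessed by simulation (Hennig & Lin 2015).

In this paper we show that the spherical Gaussian is not safe. Prediction strength penalizes the training rule only for separating pairs, so a rule that sends every test point to the same centroid scores perfectly. In high dimensions the nearest centroid rule is known to favor the larger class (Chan & Hall 2009, Hall & Pham 2010, Blagus & Lusa 2010). In that literature the class sizes are given. Here $k$-means chooses them, and everything turns on how evenly it divides noise.

For the global optimum, this is a question about the magnetization of a spin glass ground state. Limiting free energy formulas, such as that of Chen (2014), describe magnetization on the scale $n$. We need matching bounds on the scale $\sqrt n$, at zero temperature, and centering the data destroys the sign symmetry that would make them easy. We know of no earlier proof even that the two optimal clusters are asymptotically of equal size when $p\gg n$.

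Section 2 states the main results and derives the threshold from the cluster sizes. Section 3 gives the adjustment, and Section 4 treats Lloyd's algorithm. Sections 5 and 6 prove the upper and lower bounds on the size difference. Our results for the global optimum are confined to $k=2$, and we do not identify its limit law when $p/n^2$ tends to a positive constant.

## 2 Prediction strength with many features

The training and test samples each consist of $n$ independent $N(0,I_p)$ observations. Throughout,
$$n\to\infty,\qquad p/n\to\infty .$$
Both samples are clustered into $k$ groups. Within each test cluster we find the proportion of pairs that have the same nearest training centroid, and $\mathrm{ps}(k)$ is the smallest of these $k$ proportions.

Let $n_+$ and $n_-$ be the cluster sizes in the 2-means partition of the training data, that is, the global minimizer of the within-cluster sum of squares. Put
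$$Z^*=\frac{n_+-n_-}{\sqrt n},\qquad Q(b)=\Phi(b)^2+\Phi(-b)^2,$$
where $\Phi$ is the standard normal distribution function.

**Theorem 1** *The optimal clusters differ in size by exactly order $\sqrt n$:*

(a) $\limsup_n E\,Z^{*2}\le C$, *for an absolute constant $C$;*

(b) $\lim_{\epsilon\to0}\limsup_n\Pr(|Z^*|\le\epsilon)=0$.

**Theorem 2** *For 2-means clustering,*
$$\mathrm{ps}(2)=Q\big(Z^*\sqrt p/n\big)+o_p(1).\tag{1}$$
*Thus $\mathrm{ps}(2)\to1/2$ in probability if and only if $p/n^2\to0$, and $\mathrm{ps}(2)\to1$ in probability if and only if $p/n^2\to\infty$. If $p/n^2$ has a finite positive limit, every subsequential limit law of $\mathrm{ps}(2)$ is carried by the open interval $(1/2,1)$.*

Prediction strength is bounded, so the two constant limits also hold for its average over any number of random half splits. Hence for $p\gg n^2$ the method declares at least two clusters in pure noise with probability tending to one, whatever cutoff below 1 is used.

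We first fix notation. Let $X$ be the $n\times p$ training matrix, and put
$$A=XX^T,\qquad G=\frac{A-pI}{\sqrt{np}},\qquad u=\frac{(1,\dots,1)^T}{\sqrt n},\qquad P=I-uu^T.$$
We code a partition by $\sigma\in\{\pm1\}^n$, and attach to it
$$Z=u\cdot\sigma,\qquad m=Z/\sqrt n,\qquad v=P\sigma/|P\sigma|,\qquad H(\sigma)=n\,v^TGv,$$
with $v=0$ if $\sigma$ is constant. The between-cluster sum of squares is $v^TAv$, so 2-means maximizes $H$ over nonconstant $\sigma$. We write $\|\cdot\|$ for the operator norm, and recall that $\|A/p-I\|=O_p(\sqrt{n/p})$; see (F1) in Section 5.

**Proof of Theorem 2, given Theorem 1:** Let $\bar x$ be the training mean, let $\Delta=\bar x_+-\bar x_-$ be the difference of the centroids, and let $w=\Delta/|\Delta|$. The midpoint of the centroids is $\bar x-m\Delta/2$. So a point $x$ is assigned to $\bar x_+$ when $x\cdot w>-b$, where
$$b=m|\Delta|/2-\bar x\cdot w,\qquad \frac{|\Delta|^2}4=\frac{v^TAv}{n(1-m^2)}.\tag{2}$$
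Since $\bar x$ is independent of $PX$, the term $\bar x\cdot w$ is $N(0,1/n)$. Theorem 1(a) gives $m=o_p(1)$, and therefore
$$b=(1+o_p(1))\,Z^*\sqrt p/n+o_p(1).$$

Let $Y$ be the test matrix. Its partition is a function of $YY^T$. By rotation invariance we can write $Yw=(YY^T)^{1/2}g/|\tilde g|$. Here $\tilde g\sim N(0,I_p)$ is independent of $(X,YY^T)$, and $g$ holds its first $n$ coordinates. It follows that $|Yw-g|=o_p(\sqrt n)$.

Each test cluster has $n/2+o_p(n)$ members, chosen independently of $g$. By the Glivenko–Cantelli theorem, a fraction $\Phi(b)+o_p(1)$ of them are assigned to $\bar x_+$. So $\mathrm{ps}(2)=Q(b)+o_p(1)$, which gives (1). The other claims follow from Theorem 1, since $Q(b)$ increases strictly from $1/2$ to $1$ with $|b|$. $\square$

## 3 An adjusted centroid rule

The trouble is that a centroid of $n_j$ points carries squared noise of about $p/n_j$. Following the scale adjustment of Chan & Hall (2009), we can assign a test point to the cluster that minimizes
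$$|x-\bar x_j|^2-T/n_j,\tag{3}$$
where $T=\mathrm{tr}(PAP)/(n-1)$ is the total training variance. The adjustment still works when the classes have been fitted to the same data.

**Corollary** *With rule (3) and 2-means clustering, $\mathrm{ps}(2)\to1/2$ in probability, however fast $p/n$ grows.*

**Proof:** The offset in (2) becomes $(m|\Delta|/2)(1-T/v^TAv)-\bar x\cdot w$. We have $|\Delta|=O_p(\sqrt{p/n})$, $1-T/v^TAv=O_p(\sqrt{n/p})$ and $m=O_p(n^{-1/2})$. So the offset tends to zero, and the rest of the previous proof applies. $\square$

## 4 Application to Lloyd's algorithm

Lederman et al. (2026) show that in high dimensions Lloyd's algorithm stays at its starting partition. Their observation makes the cluster sizes explicit, so that we can handle every $k$.

**Theorem 3** *Fix $k\ge2$. Cluster each sample by Lloyd's algorithm, started from independent uniform labels. Suppose that $p/(n\log n)\to\infty$ and $p/n^2\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then $\mathrm{ps}(k)$ converges in law to $\sum_j\pi_j^2$, where*
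$$\pi_j=\Pr\Big(j=\arg\max_l\,\big(g_l+\tfrac k2\sqrt\lambda\,\xi_l\big)\,\Big|\,\xi\Big)$$
*and $g,\xi$ are independent $N(0,I_k)$ vectors. If $\lambda=\infty$, then $\mathrm{ps}(k)\to1$ in probability.*

**Proof:** Condition on the labels, whose counts satisfy $n_j\sim n/k$. For $i$ in cluster $j$ and $l\ne j$,
$$|x_i-\bar x_l|^2-|x_i-\bar x_j|^2=(\bar x_j-\bar x_l)\cdot(2x_i-\bar x_j-\bar x_l).$$
This is a sum of $p$ independent terms with mean $1/n_j+1/n_l$. Each is a product of centered normals with variances $O(1/n)$ and $O(1)$. By Bernstein's inequality the sum is negative with probability at most $e^{-cp/n}$. So with probability tending to one, no label changes.

A test point goes to the centroid with the largest score $(x\cdot\bar x_j-|\bar x_j|^2/2)/\sqrt{pk/n}$. Given the centroids, the scores are Gaussian with covariance $I+o_p(1)$. Since $|\bar x_j|^2=p/n_j+O_p(\sqrt p/n)$, the means of scores $j$ and $l$ differ by
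$$(1+o_p(1))\,\frac{k\sqrt p}{2n}\cdot\frac{n_j-n_l}{\sqrt{n/k}}+o_p(1).$$
The ratios $(n_j-n_l)/\sqrt{n/k}$ converge jointly to $\xi_j-\xi_l$. The starting test labels are independent of the data, so the law of large numbers within each test cluster finishes the proof. $\square$

Thus a search over $k\le M$, with $M$ fixed, selects one cluster when $\lambda=0$ and $M$ clusters when $\lambda=\infty$. For $k=2$ the limiting mean is the chance that two normals with correlation $\lambda/(1+\lambda)$ have the same sign:
$$E\,\mathrm{ps}(2)\to\frac12+\frac1\pi\arcsin\frac\lambda{1+\lambda}.\tag{4}$$

Table 1: *Limiting mean prediction strength of pure noise, from (4).*

| $p/n^2$ | 0 | .25 | 1 | 4 | 10 | 25 | 100 |
|---|---|---|---|---|---|---|---|
| $E\,\mathrm{ps}(2)$ | .500 | .564 | .667 | .795 | .863 | .911 | .955 |

The limit reaches $.8$ at $\lambda=2+\sqrt5$. For 85 samples split in half, this corresponds to about 7,700 independent features. The breast cancer example of Tibshirani et al. (2001) has 85 samples but uses fewer than 450 genes, so it lies well below this point.

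## 5 An upper bound on the size difference

Here we prove Theorem 1(a). We show that adding a reward $.004Z^2$ to $H$ raises its expected maximum, over partitions that are not too uneven, by only $O(1)$. To do this we compare the rewarded problem with the uncentered problem
$$M_0=\max_\sigma\sigma^TG\sigma,$$
applied to data carrying a spike that is too weak to be reliably detected.

Constants $c,C$ are absolute, and $n$ is large. We call an event *rare* if its probability is at most $Ce^{-cn}$. The quantities that we integrate have second moments bounded by a power of $n$, so rare events can be dropped from expectations. We use three standard facts.

**(F1)** With probability at least $1-2e^{-t^2/2}$, all singular values of $X$ are within $\sqrt n+t$ of $\sqrt p$ (Davidson & Szarek 2001). Hence $\|G\|$ has bounded moments, and $\|G\|>2+\eta$ is rare for each fixed $\eta>0$.

**(F2)** The spectral distribution of $G$ tends to the semicircle law on $[-2,2]$ (Bai & Yin 1988).

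**(F3)** If Gaussian vectors $\xi,\eta$ have the same mean, and $\mathrm{Var}(\xi_i-\xi_j)\le\mathrm{Var}(\eta_i-\eta_j)$ for all $i,j$, then $E\max\xi_i\le E\max\eta_i$. This is the Sudakov–Fernique inequality; see Chatterjee (2005).

Let $S=\{\sigma:|m|\le.73\}$.

**Lemma 1** *We have $E\max_SH\ge EM_0-C$. Outside a rare event, $M_0\le1.67n$ and $\max_{S^c}H\le1.26n<\max_SH$.*

**Proof:** Let $\sigma_0$ attain $M_0$. Conjugating $G$ by an independent diagonal matrix of uniform signs does not change its law. Given the original matrix, it turns $Z(\sigma_0)$ and $u^TG\sigma_0$ into Rademacher sums, with variances $1$ and at most $\|G\|^2$. Now
$$(1-m^2)H(\sigma)=\sigma^TG\sigma-2Z\,u^TG\sigma+Z^2u^TGu,$$
and $m^2|H|\le Z^2\|G\|$. Hence $E|H(\sigma_0)-M_0|\le4E\|G\|$. Since $\sigma_0\notin S$ is rare, the first claim follows.

For a fixed unit vector $w$ and fixed $x>0$, the chi-squared tail bound gives
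$$\Pr(w^TGw\ge x)\le e^{-nx^2(1-o(1))/4}.$$
We have $\log2<1.67^2/4$. The binary entropy of $.135$ is less than $.396$, so $|S^c|\le2e^{.396n}$, and $.396<1.26^2/4$. Union bounds give the two upper bounds.

For the lower bound we take the signs $\sigma$ of the top eigenvector $w$ of $G$, as in Aizenman et al. (1987). The eigenvectors are Haar distributed and independent of the eigenvalues. So $(\sigma\cdot w)^2/n\to2/\pi$, and by (F1) and (F2) the part of $\sigma$ orthogonal to $w$ contributes $o_p(n)$ to $\sigma^TG\sigma$. Thus $M_0\ge(4/\pi-o_p(1))n$, and the median of $\max_SH$ exceeds $1.27n$.

Finally, $\max_S|X^Tv|$ is a 1-Lipschitz function of $X$. The levels $H=1.26n$ and $H=1.27n$ correspond to values of it that differ by at least $c\sqrt n$. Gaussian concentration completes the proof. $\square$

From now on $\sigma^*$ denotes a maximizer of $H$ over all of $\{\pm1\}^n$, chosen at random in case of ties. By Lemma 1, outside a rare event it is the 2-means partition and lies in $S$.

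For $0\le J\le.999$, put $\theta=J\sqrt{n/p}$ and $X_\theta=(I+\theta uu^T)^{1/2}X$. Define $A_\theta$, $G_\theta$ and $M_\theta$ from $X_\theta$ just as $A$, $G$ and $M_0$ were defined from $X$.

**Lemma 2** *We have $EM_\theta\le EM_0+C$, and $M_\theta>1.67n$ is rare.*

The proof bounds a posterior covariance by exhibiting an approximate inverse. El Alaoui & Gaitonde (2022) used this device for the Sherrington–Kirkpatrick model. We verify the inverse by a second moment calculation of the kind used for spiked models by Perry et al. (2018).

**Proof:** The law of $M_\theta$ is unchanged if $u$ is replaced by $w=\tau/\sqrt n$, with $\tau$ uniform on $\{\pm1\}^n$. Make this replacement, and let $\Sigma=E(\tau\tau^T\mid X_\theta)$. We have
$$\frac{dA_\theta}{d\theta}=\frac{ww^TA_\theta+A_\theta ww^T}{2(1+\theta)}.$$
The maximizing $\sigma$ is, up to sign, a function of $X_\theta$. Therefore
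$$\frac d{d\theta}EM_\theta=\frac{E\,\sigma^T\Sigma A_\theta\sigma}{(1+\theta)n\sqrt{np}}\le\sqrt{p/n}\;E\big(\|\Sigma\|\,\|A_\theta/p\|\big).\tag{5}$$
It suffices to bound the last expectation uniformly in $J$.

Regard $A$ and $G$ as functions of the observed matrix, and write $E_0$ for expectation under pure noise. The likelihood ratio given $\tau$ is
$$L_\tau=(1+\theta)^{-p/2}\exp\Big\{\frac{\theta\,w^TAw}{2(1+\theta)}\Big\}.$$
Take an independent copy $\tau'$, and put $R=w\cdot w'$ and $W=\sqrt nR$. A Gaussian integral gives
$$E_0L_\tau L_{\tau'}=(1-\theta^2R^2)^{-p/2}=e^{J^2W^2/2+\delta},\qquad0\le\delta\le\theta^2W^4/n\le\theta^2W^2.\tag{6}$$
Since $Ee^{tW^2/2}\le(1-t)^{-1/2}$ for $0\le t<1$, the mean of (6) is bounded. By Cauchy–Schwarz, an event that is rare for $X$ is then rare for $X_\theta$. With Lemma 1, this proves the second claim.

The approximate inverse of $\Sigma$ is
$$\Lambda=I+\frac{J^2I-JG}{1+\theta}=\Big(1+\frac{\theta p}n\Big)I-\frac{\theta A}{n(1+\theta)}.$$
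Changing measure and applying Cauchy–Schwarz,
$$\big(E\|\Lambda\Sigma-I\|_F\big)^2\le E_0\big\|E_\tau L_\tau(\Lambda\tau\tau^T-I)\big\|_F^2=E_{\tau,\tau'}E_0\big[L_\tau L_{\tau'}\Xi\big],\tag{7}$$
where
$$\Xi=n^2R\,w^T\Lambda^2w'-n\,w^T\Lambda w-n\,w'^T\Lambda w'+n.$$

Under the law with density proportional to $L_\tau L_{\tau'}$, the columns are independent $N(0,\Omega)$. Here $\Omega$ has eigenvalues $(1+\theta)/(1\mp\theta R)$ on the vectors $w\pm w'$, and its other eigenvalues are 1. Under this law $A$ has mean $p\Omega$, and $A^2$ has mean $p(p+1)\Omega^2+p(\mathrm{tr}\,\Omega)\Omega$. So the means of $\Lambda$ and $\Lambda^2$ have eigenvalues $d(\pm R)$ and $e(\pm R)$ on $w\pm w'$, where
$$d(r)=1-\frac{J^2r}{1-\theta r},\qquad e(r)=d(r)^2+\frac{J^2}n\Big\{\frac1{(1-\theta r)^2}+\frac{\mathrm{tr}\,\Omega}{(1+\theta)(1-\theta r)}\Big\}.$$
In these functions $\mathrm{tr}\,\Omega=n+O(1)$ is held fixed. Their derivatives of each fixed order are bounded on $[-1,1]$, and $e(0)+e'(0)=1-J^2+O(1/n)$.

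The mean of $w^T\Lambda^2w'$ is the odd part of $(1+r)e(r)$ at $r=R$, which is $(e(0)+e'(0))R+O(|R|^3)$. The mean of $w^T\Lambda w$ is the even part of $(1+r)d(r)$, which is $1+O(R^2)$. Hence $\Xi$ has mean
$$n\{(1-J^2)W^2-1\}+O(W^2+W^4).$$
By (6), the right side of (7) therefore equals
$$nE\{W\phi(W)-\phi'(W)\}+O(1),\qquad\phi(x)=xe^{J^2x^2/2}.$$

Let $W_0$ be $W$ with one of its $n$ summands removed, and let $h=n^{-1/2}$. Then $EW\phi(W)$ is the expected average of $\phi'$ over $[W_0-h,W_0+h]$, while $E\phi'(W)$ is the expected average over the two endpoints. By the trapezoid rule and the exponential moment bound, they differ by $O(1/n)$. Thus (7) is bounded.

Outside a rare event we have $\|A_\theta/p\|\le2$. We also have $\Lambda\ge cI$, because $1+J^2-2J\ge10^{-6}$, and then $\|\Sigma\|\le C(1+\|\Lambda\Sigma-I\|_F)$. Since always $\|\Sigma\|\le n$, the last expectation in (5) is bounded. $\square$

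**Lemma 3** *For $J=.999$, we have $E\max_S(H+.004Z^2)\le EM_\theta+C$.*

**Proof:** We use the smooth maximum and integration by parts, as in Chatterjee (2005) and Nourdin et al. (2014). Let $\omega=.999$, $\gamma=.9999$, and
$$a_t=\sqrt{1-t\omega m^2},\qquad f=m\sqrt{\frac{1-\omega m^2}{1-m^2}}.$$
With $g\sim N(0,I_n)$ independent of $X$, put
$$Y_t(\sigma)=a_tH+2\gamma\sqrt{nt}\,f\,g\cdot v+.004Z^2,\qquad F(t)=\frac1nE\log\sum_Se^{nY_t}.$$
Then $F(t)$ is within $\log2$ of $E\max_SY_t$.

Let $\langle\cdot\rangle$ average over two independent draws $\sigma_1,\sigma_2$ from $S$, with weights proportional to $e^{nY_t}$. Let $B=a_tvv^T$ and $\dot B=dB/dt$. For a symmetric matrix $K$, Gaussian integration by parts gives
$$E[\mathrm{tr}\{K(A-pI)\}\varphi(X)]=E\,\mathrm{tr}(X^TK\nabla\varphi).$$
Apply this to the weights, integrate by parts in $g$, and symmetrize in the two draws. The result is
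$$F'(t)=n^2E\Big\langle\mathrm{tr}\big\{(\dot B_1-\dot B_2)(A/p)(B_1-B_2)\big\}+\gamma^2|f_1v_1-f_2v_2|^2\Big\rangle.\tag{8}$$

Put $\rho=v_1\cdot v_2$ and
$$\delta=(|m_1|-|m_2|)^2+2|m_1m_2|(1-|\rho|).$$
The function $f$ is odd with derivative at least 1, so $|f_1v_1-f_2v_2|^2\ge\delta$. Writing $\ell=a_t(m_2)/a_t(m_1)$, we also have
$$\begin{aligned}\mathrm{tr}\{(\dot B_1-\dot B_2)(B_1-B_2)\}&=-\frac\omega2\big\{m_1^2+m_2^2-\rho^2(\ell m_1^2+m_2^2/\ell)\big\}\\&\ge-\frac\omega2\big\{m_1^2+m_2^2-2\rho^2|m_1m_2|\big\}\ \ge\ -\omega\delta.\end{aligned}$$

Next let $\mu=|m_1|+|m_2|$. We have $\|v_1v_1^T-v_2v_2^T\|_F^2=2(1-\rho^2)$ and $\mu^2(1-\rho^2)\le4\delta$. Since $a_t$ and $\dot a_t$ are smooth in $m^2$, and $\dot a_t=O(m^2)$, it follows that
$$\|\dot B_1-\dot B_2\|_F\le C\mu\sqrt\delta,\qquad\mu\|B_1-B_2\|_F\le C\sqrt\delta.$$
So the integrand in (8) is at least $(\gamma^2-\omega-C\|A/p-I\|)\delta$, which is nonnegative outside a rare event. This gives $E\max_SY_0\le E\max_SY_1+C$.

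It remains to compare $Y_1$ with the spiked problem. Expanding $\sigma$ along $v$ and $u$,
$$\sigma^TG_\theta\sigma=(1-m^2)H+2Z\sqrt{1-m^2}\,U+\{J+(1+\theta)u^TGu\}Z^2,$$
where $U=\sqrt{(1+\theta)/p}\;v^TAu$. Given $PX$, the process $U$ is centered Gaussian. Outside a rare event its increments have variance at least $\gamma^2|v_1-v_2|^2$. By (F3), replacing $\gamma g\cdot v$ by $U$ in $Y_1$ lowers the expected maximum by at most $o(1)$.

With $\kappa=a_1/(1-m^2)\ge1$, the resulting process is
$$\kappa\big[\sigma^TG_\theta\sigma-\{J+(1+\theta)u^TGu\}Z^2\big]+.004Z^2.$$
Outside a rare event, $(1+\theta)|u^TGu|\le.001$ and $M_\theta\le1.67n$. The process is then at most
$$\kappa(M_\theta-.994nm^2)\le M_\theta+\kappa n\{1.67(1-1/\kappa)-.994m^2\}.$$
As a function of $x=m^2$, the quantity $1-1/\kappa=1-(1-x)/\sqrt{1-\omega x}$ is convex and vanishes at zero. At $x=.73^2$ it is below $.317$. So it is at most $.595m^2$ on $S$. As $1.67\times.595<.994$, the process is at most $M_\theta$. $\square$

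**Proof of Theorem 1(a):** By the three lemmas,
$$.004\,E[Z^{*2};\sigma^*\in S]\le E\max_S(H+.004Z^2)-E\max_SH\le C.$$
The event $\sigma^*\notin S$ is rare, and $Z^{*2}\le n$. $\square$

## 6 A lower bound on the size difference

Here we prove Theorem 1(b). We perturb the problem by a small amount $s$ without changing its law, forming an exchangeable pair in the sense of Stein (1986). We then show that an imbalance near zero has a fixed chance of moving a small but nonzero distance. This is incompatible with an atom at zero.

In this section $O_p$ and $o_p$ refer to letting first $n\to\infty$ and then $s\to0$. The constants in the definition of a rare event may depend on $s$. We begin with two lemmas.

**Lemma 4** *Fix $K$, and let $N=\{\sigma:H(\sigma)\ge H(\sigma^*)-Ks^2,\ v\cdot v^*\ge0\}$. For an independent $g\sim N(0,I_n)$,*
$$E\Big[\max_N|g\cdot(v-v^*)|\ \Big|\ X\Big]=O_p(s).$$

**Proof:** Let $X_1$ be an independent copy of $X$, with matrix $G_1$. Take a small $\psi$ with $\sin\psi\cos\psi=s/\sqrt n$. The matrix $X\cos\psi+X_1\sin\psi$ has the law of $X$, and its criterion is
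$$H+s\Gamma+n\sin^2\psi\;v^T(G_1-G)v,\qquad\Gamma=2v^TXX_1^Tv/\sqrt p.$$
Hence $E\max(H+s\Gamma)\le E\max H+Cs^2$. So the nonnegative variable $\ell=E[\max_N\Gamma\mid X]$ has mean at most $(C+K)s$.

Given $X$ with $A\ge(p/2)I$, the process $\Gamma$ is centered Gaussian. Its increments have variance at least $4(1-\rho^2)$, where $\rho=v_1\cdot v_2$. Considering just two points shows that $1-(v\cdot v^*)^2\le C\ell^2$ on $N$. With probability tending to one, all pairs in $N$ therefore have $\rho\ge0$, and so $4(1-\rho^2)\ge|v_1-v_2|^2$. By (F3), the expectation in the lemma is then at most $2\ell$. $\square$

For each $\sigma$ define $y=PGv-(v^TGv)v$. It is orthogonal to $u$ and $v$, and $|y|\le\|G\|$.

**Lemma 5** *There is a $c>0$ such that, outside a rare event, every nonconstant $\sigma$ has $|y_i|>c/\sqrt n$ for at least $n/2$ indices $i$.*

**Proof:** Fix $\sigma$, and let $\Pi$ project onto the orthogonal complement of $u$ and $v$. Since $\Pi X$ is independent of $X^Tv$, we have $y=|X^Tv|\,\Pi g/\sqrt{np}$ with $g$ standard normal.

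For a set $\mathcal I$ of $\lceil n/2\rceil$ indices, the covariance of $(\Pi g)_{\mathcal I}$ has at least $n/2-2$ unit eigenvalues. So
$$\Pr\big(|(\Pi g)_{\mathcal I}|^2\le2c^2n\big)\le(Cc)^{n/2-2}.$$
For small $c$ this survives a union bound over the at most $4^n$ pairs $(\sigma,\mathcal I)$. Outside a rare event we also have $|X^Tv|^2\ge p/2$ for every unit $v$. Then $|y_{\mathcal I}|>c$ for all pairs, which gives the claim. $\square$

**Proof of Theorem 1(b):** Let $q<1/2$ solve $4q(1-q)=s^2$. Let $\tau$ be a vector of independent signs, independent of $X$, with $\Pr(\tau_i=-1)=q$. Let $\zeta_i=(\tau_i-1+2q)/s$ be the standardized signs. Put
$$u'=\tau/\sqrt n,\qquad r=u\cdot u',\qquad P'=I-u'u'^T,\qquad Z'=u'\cdot\sigma.$$
The reflection
$$\mathcal R=I-\frac{(u+u')(u+u')^T}{1+r}$$
maps $u'$ to $-u$; if $r=-1$ we take $\mathcal R=I$. Let $H'(\sigma)$ be $n$ times the Rayleigh quotient of $G$ at $\mathcal RP'\sigma$, or zero if this vector vanishes. Let $\sigma^\dagger$ maximize $H'$, and put $D=H'-H$. Stars and daggers denote values at $\sigma^*$ and $\sigma^\dagger$.

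*Step 1: symmetry.* The matrix $\mathrm{diag}(\tau)$ swaps $u$ with $u'$ and commutes with $\mathcal R$. Given $\tau$, conjugating $G$ by the orthogonal matrix $\mathcal R\,\mathrm{diag}(\tau)$ preserves its law. It changes $(H(\sigma),H'(\sigma))$ into $(H'(\tau\sigma),H(\tau\sigma))$, where $\tau\sigma$ is the coordinatewise product. Also $Z(\tau\sigma)=Z'(\sigma)$.

It follows that $ED^\dagger=-ED^*$. It also follows that $z^\dagger=Z'(\sigma^\dagger)$ has the same law as $Z^*$, up to sign.

*Step 2: expansion.* Put $a=\zeta\cdot v$, $b=\zeta\cdot y$ and $V=Z+Z'$. Since $Pu'=sP\zeta/\sqrt n$, direct calculation gives
$$Z'=rZ+s\sqrt{1-m^2}\,a,\qquad\mathcal RP'\sigma=P\sigma-\frac{sV}{(1+r)\sqrt n}P\zeta.\tag{9}$$

Outside a rare event, $\|G\|\le3$, $|\zeta|^2\le2n$, and $\tau$ has at most $2qn$ negative entries. Then $1-r$ and $|Z-Z'|/\sqrt n$ are $O(s^2)$. By Lemma 1 and Step 1 we may also assume that $\sigma^*$ and $\sigma^\dagger$ have $|m|\le.8$. For these two partitions, inserting (9) in the Rayleigh quotient gives
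$$D=-s\,hVb+O(s^2V^2),\tag{10}$$
where
$$h=\frac{2\sqrt{1-m^2}}{(1+r)(1-Z'^2/n)}=\frac1{\sqrt{1-m^2}}+O(s^2).$$
In particular,
$$D^*=-\frac{2sZ^*b^*}{\sqrt{1-m^{*2}}}+O\big(s^2(Z^{*2}+a^{*2}+b^{*2})\big).$$

Given $X$, the variables $a^*$ and $b^*$ have mean zero, and variances at most $1$ and $\|G\|^2$. So Theorem 1(a) yields $\limsup_n|ED^*|\le Cs^2$. By optimality, Step 1 and Markov's inequality,
$$0\le H(\sigma^*)-H(\sigma^\dagger)\le D^\dagger-D^*=O_p(s^2).\tag{11}$$

*Step 3: continuity.* Choose the sign of $\sigma^\dagger$ so that $v^\dagger\cdot v^*\ge0$. We claim that
$$a^\dagger-a^*=o_p(1),\qquad b^\dagger-b^*=o_p(1).\tag{12}$$

For a standard normal vector $g$, define $t_s$ by $\Pr(|g_1|>t_s)=s^2/2$, so that $t_s\to\infty$. Let $\xi_i=\mathrm{sign}(g_i)1(|g_i|>t_s)$. The difference of $\zeta$ and an independent copy has the law of $2\xi/s$. Moreover $E(g\mid\xi)$ is $\xi$ times a constant that is at least $t_s$. Two applications of Jensen's inequality give, for any finite set $\mathcal T\subset\mathbf R^n$,
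$$E\max_{x\in\mathcal T}|\zeta\cdot x|\le\frac2{s\,t_s}E\max_{x\in\mathcal T}|g\cdot x|.$$

Apply this conditionally on $X$. Lemma 4 gives $\max_N|\zeta\cdot(v-v^*)|=O_p(1/t_s)=o_p(1)$. By (11), $\sigma^\dagger\in N$ with probability close to one when $K$ is large. This proves the claim for $a$.

For $b$, write
$$y^\dagger-y^*=\{PG-(H^*/n)I\}(v^\dagger-v^*)+\frac{H^*-H^\dagger}n\,v^\dagger.$$
The matrix in braces has norm at most 6, so by (F3) it multiplies the Gaussian bound of Lemma 4 by at most 6. The last term contributes $(H^*-H^\dagger)a^\dagger/n=o_p(1)$. This proves (12).

*Step 4: nondegeneracy.* Fix $s$, and condition on $X$ outside the rare events above. At most $9\sqrt n$ indices have $|y_i^*|>n^{-1/4}$. Since $v_i^*=O(n^{-1/2})$, these indices contribute $o(1)$ to $|v^*|^2$ and to $v^*\cdot y^*$. By Lemma 5, the remaining indices contribute at least $c^2/3$ to $|y^*|^2$.

Apply Lindeberg's theorem to the remaining indices, recalling that $v^*\cdot y^*=0$. In every subsequential limit of $(a^*,b^*)$, the first coordinate is standard normal and independent of the second. The second has an independent normal component of variance at least $c^2/3$, so its density is bounded by an absolute constant.

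Therefore $1/|b^*|=O_p(1)$. Also, for some $c_0>0$ not depending on $s$, and all large $n$,
$$\Pr(a^*b^*\le-c_0\mid X)\ge1/3.\tag{13}$$

*Step 5: no atom.* Suppose that (b) fails. By (a), along a subsequence $|Z^*|$ converges to a law $\nu$ with $\alpha=\nu\{0\}>0$. Choose $\epsilon_n\to0$ such that $\Pr(|Z^*|\le\epsilon_n)\to\alpha$. By (13), the event
$$\mathcal E=\{|Z^*|\le\epsilon_n,\ a^*b^*\le-c_0\}$$
has probability at least $\alpha/3-o(1)$.

From (9),
$$V^*=(1+r)Z^*+s\sqrt{1-m^{*2}}\,a^*,\qquad rV^\dagger=(1+r)z^\dagger-s\sqrt{1-m^{\dagger2}}\,a^\dagger.\tag{14}$$
In particular $V^\dagger=O_p(1)$ and $m^\dagger=o_p(1)$. On $\mathcal E$, (10) and (14) give
$$D^*=-s^2a^*b^*+o_p(s^2).$$
We draw two conclusions on $\mathcal E$, each valid outside an event of vanishing probability.

First, $|z^\dagger|\le\sqrt s$. Indeed $D^\dagger=O_p(s^2)$ by (11), and $1/|b^\dagger|=O_p(1)$ by (12) and Step 4. So (10) forces $V^\dagger=O_p(s)$, and (14) gives $z^\dagger=O_p(s)$.

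Second, $|z^\dagger|>\epsilon_n$. Otherwise (12) and (14) give $V^\dagger=-sa^*+o_p(s)$, and then
$$D^\dagger-D^*=2s^2a^*b^*+o_p(s^2)<0,$$
contrary to (11).

Since $|z^\dagger|$ has the law of $|Z^*|$, we conclude that
$$\liminf_{s\to0}\liminf_n\Pr\big(\epsilon_n<|Z^*|\le\sqrt s\big)\ge\alpha/3.$$
But the inner limit is at most $\nu(0,\sqrt s]$, which tends to zero with $s$. This contradiction proves (b). $\square$
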